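# Partial Calibration with Many Classes: Every Diffuse Forecast is Nearly Calibrated in Some Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast for a nominal outcome is partially probabilistically calibrated if its probability integral transform (PIT) is uniform under some ordering of the classes. We ask how much this requirement says when there are many classes. Suppose that no forecast probability and no marginal class probability exceeds $m$. We prove that, however wrong the forecast is, some ordering brings the PIT within Wasserstein distance $O(m\log^{3/2}(1/m))$ of the uniform law. Up to the logarithm, this is the mass of a single class, whereas a random ordering achieves only $\sqrt m$. If the conditional class probabilities are also at most $m$, the Kolmogorov distance is $O(m\log(1/m))$. One ordering serves $R$ forecasts or subpopulations at once, at the cost of a factor $\sqrt R$. The rates in $m$ and $R$ are optimal up to the logarithms. By contrast, the partial versions of threshold calibration and conditional exceedance calibration have the exact rate $\sqrt m$. The proof sorts the classes by correlated Brownian motions.

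## 1 Introduction

Uniformity of the probability integral transform, or probabilistic calibration, is the standard check for forecasts of real-valued outcomes (Dawid, 1984; Diebold et al., 1998; Gneiting et al., 2007). The PIT needs an order on the outcomes, which nominal classes lack. Resin, Yang and Gneiting (2026) address this by distinguishing *full*, *partial* and *average* calibration, according to whether the PIT is uniform under every ordering of the classes, under some ordering, or on average over the orderings. They place these notions in a hierarchy, and they suggest inspecting the PIT under several, possibly random, orderings.

Much of their hierarchy collapses when there are two classes. In particular, partial probabilistic calibration is then equivalent to auto-calibration (Gneiting and Ranjan, 2013, Theorem 2.11). We look at the opposite end.

> When there are many classes, none of them dominant, how well calibrated can an arbitrary forecast be made to look by choosing the labels alone?

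Theorem 3.1 shows that the labels can hide almost everything, down to the resolution of a logarithmic power of single classes. No relation between forecast and outcome is assumed.

It is well known that specially constructed forecasts have flat PIT histograms because their errors cancel (Hamill, 2001; Gneiting et al., 2007), and that a strategic forecaster can attain calibration without knowledge (Foster and Vohra, 1998). Here the forecast and the outcome are both given. The closest statistical work is that of Saad et al. (2019). For a fixed pair of discrete distributions, they show that every ordering reveals a difference, and they construct an ordering that gives high power. Modrák et al. (2023) and Allen et al. (2024) study how the choice of a test quantity or pre-rank function affects sensitivity. We are not aware of earlier bounds for the least revealing ordering of a random forecast.

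The closest mathematical result is the Steinitz lemma, which orders vectors so that all partial sums are small (Grinberg and Sevastyanov, 1980). Its Euclidean constant in dimension $N$ is of order $\sqrt N$ (OpenAI, 2026; see also Dutta et al., 2026). Applied to a forecast with $N$ possible values, the lemma balances each value separately, and the bound grows with $N$. Example 2.4 shows that such an approach cannot improve on $\sqrt m$ in general. One has to make the errors of different forecast values cancel at each PIT level. This is a nonlinear problem, because the level at which a class appears depends on the forecast. It resembles the problem of equidistributing degrees in spanning subgraphs (Alon and Wei, 2023; Montgomery et al., 2026).

Section 2 introduces the setting and treats average and random orderings. Section 3 states the main result, its optimality and its consequences, which are summarized in Table 1. Section 4 is a discussion. Appendix A proves the main theorem, and Appendix B proves the remaining claims.

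## 2 Calibration errors under relabeling

### 2.1 Diffuse forecasts

We use the prediction space setting, with $\mathbb Q$ the joint law of a random forecast $F$ and an outcome $Y\in\{1,\dots,k\}$. Let $f$ be the probability mass function of $F$, and put
$$g(y)=\mathbb Q(Y=y\mid F),\qquad \bar g(y)=\mathbb Q(Y=y).$$
An ordering $\pi\in S_k$ gives class $y$ the label $\pi(y)$. The relabeled forecast has cumulative distribution function (cdf) $F_\pi$ and randomized PIT
$$Z_\pi=\sum_{j:\,\pi(j)<\pi(Y)}f(j)+Uf(Y),$$
where $U$ is standard uniform and independent of $(F,Y)$. For $u\in[0,1]$, let
$$e_\pi(u)=\mathbb Q(Z_\pi\le u)-u,\qquad \bar e(u)=\frac1{k!}\sum_{\pi}e_\pi(u).$$
Full and partial probabilistic calibration mean that $e_\pi=0$ for all $\pi$ and for some $\pi$, respectively. Average probabilistic calibration means that $\bar e=0$.

The norm $\|e_\pi\|_1$ is the area between the PIT reliability curve and the diagonal, and equals the Wasserstein distance from the uniform law. The norm $\|e_\pi\|_\infty$ is the Kolmogorov distance. Throughout, $0<m\le1/2$, and $c,C$ are positive universal constants that may change from line to line.

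**Definition 2.1.** The pair $(F,Y)$ is

(a) *$m$-diffuse* if $f(y)\le m$ almost surely and $\bar g(y)\le m$, for all $y$;

(b) *strongly $m$-diffuse* if, in addition, $g(y)\le m$ almost surely for all $y$.

Condition (a) concerns only the two marginal laws. It even allows $Y$ to be a function of $F$.

### 2.2 Average and random orderings

The following elementary bounds serve as benchmarks.

**Proposition 2.2.** *If $(F,Y)$ is $m$-diffuse, then*
$$\|\bar e\|_\infty\le\tfrac32m\qquad\text{and}\qquad \frac1{k!}\sum_\pi\|e_\pi\|_1\le2\sqrt m.$$

In both of the next examples, the forecast gives probability zero to the class that occurs.

**Example 2.3 (fixed half).** Let $k=2n$, let $F$ be uniform on a fixed set $S$ of $n$ classes, and let $Y$ be uniform on the complement. This pair is strongly $m$-diffuse with $m=1/n$.

Since $Z_\pi$ is a multiple of $m$, every ordering has $\|e_\pi\|_1\ge m/4$. Listing $S$ first gives $\|e_\pi\|_1=1/2$. Under a random ordering, $\mathbb E_{\mathbb Q}Z_\pi$ is the normalized Mann–Whitney statistic, which is asymptotically normal with mean $1/2$ and variance $(2n+1)/(12n^2)$. As $\|e_\pi\|_1\ge|\mathbb E_{\mathbb Q}Z_\pi-1/2|$, the mean of $\|e_\pi\|_1$ is at least $c\sqrt m$.

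**Example 2.4 (random half).** Now let $S$ be a uniformly random set of $n$ classes, with $F$ and $Y$ as before given $S$. The rank of $Y$ in $S\cup\{Y\}$ is uniform. Hence $nZ_\pi$ is uniform on $\{0,\dots,n\}$, and for every $\pi$,
$$e_\pi=\bar e,\qquad m/4\le\|e_\pi\|_1\le\|e_\pi\|_\infty\le m.$$
Conditionally on $F$, however, we are in Example 2.3 with a random ordering. So in every ordering the individual forecast values have mean error at least $c\sqrt m$. The small total error comes from cancellation between them.

## 3 Partial calibration with many classes

### 3.1 Probabilistic calibration

The main result says that a suitable ordering produces such cancellation for every diffuse pair. We state it for $R$ pairs on the same set of classes, with errors $e^1_\pi,\dots,e^R_\pi$. These may be competing forecasters, or one forecaster in $R$ subpopulations.

**Theorem 3.1.** *Let $1\le R\le1/m$, and let $(F_1,Y_1),\dots,(F_R,Y_R)$ be $m$-diffuse. There is a single ordering $\pi$ such that*

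*(a) for every $r$,*
$$\|e^r_\pi\|_1\le C\,m\sqrt R\,\log^{3/2}(1/m);$$

*(b) for every $r$ for which $(F_r,Y_r)$ is strongly $m$-diffuse,*
$$\|e^r_\pi\|_\infty\le C\,m\sqrt R\,\log(1/m).$$

The bounds depend neither on $k$ nor on the number of values that the forecasts take.

The idea of the proof is to turn the classification problem into a regression problem. Each class receives a position, and the outcome is reported as its position plus Gaussian noise of scale $\sigma$. Initially all positions coincide, so the PIT is exactly uniform. We then shrink $\sigma$ while the positions perform Brownian motions that absorb the lost variance.

Independent motions would yield a random ordering. We correlate them so that their first-order effects on the PIT nearly cancel. At scale $\sigma$, only about $1/\sigma$ frequencies per forecast need to be controlled. This keeps the correlations weak enough to bound the second-order effects. Each halving of $\sigma$ then costs about $m\sqrt R$, and we stop when $\sigma$ is of order $m\log(1/m)$.

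Only the logarithms can be improved.

**Proposition 3.2.** *For all $m$ and $1\le R\le1/m$, there are $R$ strongly $m$-diffuse pairs such that every ordering satisfies*
$$\max_r\|e^r_\pi\|_1\ge c\,m\sqrt R.$$

Neither half of Definition 2.1 (a) can be dropped. If $Y$ is constant and $F$ is uniform, then $Z_\pi$ is confined to an interval of length $1/k$. If $F$ is a point mass at a class other than $Y$, then $Z_\pi\in\{0,1\}$, however small the marginal class probabilities are.

### 3.2 Conditional notions

Resin et al. (2026) also define partial versions of threshold calibration (TC) and conditional exceedance calibration (CC). We measure their errors by
$$\Delta^{\rm TC}_\pi=\max_i\ \mathbb E_{\mathbb Q}\big|\mathbb Q(\pi(Y)\le i\mid F_\pi(i))-F_\pi(i)\big|,$$
$$\Delta^{\rm CC}_\pi=\sup_{0<\alpha<1}\mathbb E_{\mathbb Q}\big|\mathbb Q(Z_\pi\le\alpha\mid F_\pi^{-1}(\alpha))-\alpha\big|.$$
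For these notions, choosing the ordering gives no better worst-case rate than drawing it at random.

**Proposition 3.3.** *If $(F,Y)$ is strongly $m$-diffuse, the mean of $\max(\Delta^{\rm TC}_\pi,\Delta^{\rm CC}_\pi)$ over all orderings is at most $6\sqrt m$. In Example 2.4 with $n$ even and large, both errors are at least $c\sqrt m$ in every ordering.*

**Table 1.** Worst-case orders of magnitude over strongly $m$-diffuse pairs. Errors for probabilistic calibration (PC) are measured in $\|\cdot\|_1$.

| Notion | Ordering | Error | Source |
|---|---|---|---|
| PC | worst (full) | $1$ | Example 2.3 |
| PC | random | $\sqrt m$ | Proposition 2.2, Example 2.3 |
| TC, CC | best (partial) | $\sqrt m$ | Proposition 3.3 |
| PC | average | $m$ | Proposition 2.2, Example 2.4 |
| PC | best (partial) | $m$, up to $\log(1/m)$ | Theorem 3.1, Example 2.3 |
| PC, $R$ pairs | best common | $m\sqrt R$, up to $\log(1/m)$ | Theorem 3.1, Proposition 3.2 |

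### 3.3 Double PIT calibration and regression

Double PIT calibration compares the actual cdf $K_\pi$ of $F_\pi(\pi(Y))$ with the cdf $H_\pi$ that it would have if $Y$ were drawn from $F$.

**Corollary 3.4.** *Theorem 3.1 holds with $K_\pi-H_\pi$ in place of $e_\pi$, for the same ordering.*

*Proof.* We have $Z_\pi\le F_\pi(\pi(Y))\le Z_\pi+m$. Therefore $\mathbb Q(Z_\pi\le u-m)\le K_\pi(u)\le\mathbb Q(Z_\pi\le u)$ and $u-m\le H_\pi(u)\le u$. It follows that $\|K_\pi-H_\pi\|_p\le2\|e_\pi\|_p+m$ for $p=1,\infty$. ∎

For real-valued outcomes, the PIT is invariant under increasing transformations. Rearranging the outcome axis has a very different effect.

**Corollary 3.5.** *Let $Y\in[0,1]$. Suppose that the law of $Y$ and, almost surely, the forecast have densities bounded by $B$. Cut $[0,1]$ into $k\ge2B$ equal intervals. After some rearrangement of these intervals, the PIT is within Wasserstein distance $C(B/k)\log^{3/2}(k/B)$ of the uniform law.*

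*Proof.* Regard the intervals as classes, with $m=B/k$. The PIT of the rearranged continuous forecast differs from $Z_\pi$ by at most $m$. ∎

## 4 Discussion

For two classes, partial probabilistic calibration is as strong as auto-calibration. For diffuse pairs, it holds automatically up to an error close to the mass of one class.

Suppose that $m$ is of order $1/k$ and the pair is strongly $m$-diffuse. In the ordering of Theorem 3.1, the Kolmogorov–Smirnov statistic from $n=o(k^2/\log^2k)$ independent cases has its null limit distribution, because $\sqrt n\,\|e_\pi\|_\infty\to0$. Part (a) also applies when $\mathbb Q$ is the empirical law of a data set, and its hypothesis can then be read off the forecasts and the class frequencies. A PIT reliability curve close to the diagonal thus says little if the ordering was chosen to produce it.

The results have limits. The ordering depends on the joint law of forecast and outcome. The bounds concern cdfs, so a check that resolves single classes can still detect the errors. Confident classifiers are not covered. Finally, we do not know whether the logarithms are necessary, or whether a Kolmogorov bound like (b) holds under the hypothesis of (a).

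## Appendix A: Proof of Theorem 3.1

Brownian motions with adaptively chosen, bounded covariance are a standard device in discrepancy theory (Bansal, 2010; Bansal et al., 2016; Bansal and Garg, 2017), as are couplings of Gaussian variables (Chewi et al., 2021). The part specific to the PIT is Lemma A.3.

Put $L=\log(1/m)$ and $\sigma_0=C_0mL$, where $C_0$ is fixed in Lemma A.2. Since $\|e_\pi\|_\infty\le1$, we may assume that $m$ is below any given universal constant. In particular, $m\le\sigma_0<1$. We always write $\sigma=\sqrt t$. The symbols $\mathbb P$ and $\mathbb E$ refer to the construction of the ordering, which takes place on a separate probability space.

### A.1 Two auxiliary lemmas

The first lemma is a form of the vector Komlós theorem of Nikolov (2013), with additional information on the matrix. Covariance bounds of this ridge type also appear in Harshaw et al. (2024).

**Lemma A.1.** *Let $z_1,\dots,z_k$ lie in a Hilbert space, with $|z_j|^2\le1/2$. There is a symmetric matrix $\Gamma$, depending continuously on their Gram matrix, such that*

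*(a) $\Gamma_{jj}=1$ for all $j$, and $(k+1)^{-1}I\preceq\Gamma\preceq2I$;*

*(b) $\sum_{i,j}\Gamma_{ij}\langle z_i,\zeta\rangle\langle z_j,\zeta\rangle\le|\zeta|^2$ for every vector $\zeta$;*

*(c) $\Gamma=D^{-1}-P$, where $D$ is diagonal, $D\succeq I/2$ and $0\preceq P\preceq2I$, and every orthogonal projection $\Pi$ of rank $d$ satisfies*
$$\operatorname{tr}P\le2d+4\sum_j|z_j-\Pi z_j|^2.$$

*Proof.* Let $\Lambda$ be the Gram matrix. Maximize $\log\det\Gamma-\operatorname{tr}(\Lambda\Gamma)$ over positive definite matrices with unit diagonal. By compactness and strict concavity, the maximizer exists, is unique, and is continuous in $\Lambda$.

The first-order condition says that $D=\Gamma^{-1}-\Lambda$ is diagonal. Since $(\Gamma^{-1})_{jj}\ge1/\Gamma_{jj}=1$, we have $D\succeq I/2$, and so $\Gamma\preceq D^{-1}\preceq2I$. Comparing diagonals gives $D\preceq I$, and (a) follows. Part (b) follows from $\Lambda\preceq\Gamma^{-1}$.

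Let $\Lambda'=D^{-1/2}\Lambda D^{-1/2}$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $P=D^{-1/2}\Lambda'(I+\Lambda')^{-1}D^{-1/2}$, so that
$$\operatorname{tr}P\le2d+2\sum_{i>d}\lambda_i.$$
The matrix $\Lambda'$ is the sum of the Gram matrices of the vectors $D_{jj}^{-1/2}\Pi z_j$ and $D_{jj}^{-1/2}(z_j-\Pi z_j)$. The first has rank at most $d$. Hence $\sum_{i>d}\lambda_i$ is at most the trace of the second, which proves (c). ∎

Let $\gamma_t$ be the centered normal density with variance $t$, extended to $\mathbb C$. For $x\in\mathbb R$, define
$$p_t(x,s)=\sum_{n\in\mathbb Z}\big[\gamma_t(s-x+2n)+\gamma_t(s+x+2n)\big],$$
$$q_t(x,s)=\sum_{n\in\mathbb Z}\big[\gamma_t(s-x+2n)-\gamma_t(s+x+2n)\big].$$
Let $\rho(x)=\operatorname{dist}(x,2\mathbb Z)$, and let $\xi$ be standard normal. On $[0,1]$, the function $p_t(x,\cdot)$ is the density of $\rho(x+\sigma\xi)$.

Both kernels are entire and $2$-periodic in $s$. The first is even and the second is odd, so $q_t$ vanishes at $s=0,1$. Moreover,
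$$\partial_tp_t=\tfrac12\partial_x^2p_t,\qquad \partial_xp_t=-\partial_sq_t.$$
For real $s$, $t\le2$ and $|y|\le\sigma$, termwise use of $|\gamma_t(s+iy)|=e^{y^2/2t}\gamma_t(s)$ gives
$$
\begin{aligned}
(|p_t|+|q_t|)(x,s+iy)&\le C\,p_t(x,s),\\
(|\partial_sp_t|+|\partial_sq_t|)(x,s+iy)&\le C\sigma^{-1}p_{2t}(x,s),\\
p_t(x,s)\le\sqrt2\,p_{2t}(x,s)&\le C/\sigma .
\end{aligned}\tag{1}
$$
The expansion $p_t(x,s)=1+2\sum_{n\ge1}e^{-\pi^2n^2t/2}\cos(\pi nx)\cos(\pi ns)$ shows that $|p_t-1|\le0.02$ for real $s$ and $t\ge1$.

For a probability vector $w$ and positions $x\in\mathbb R^k$, put
$$A_w(s)=\sum_jw(j)\int_0^sp_t(x_j,s')\,ds'.$$
Call $w$ *regular* at $(t,x)$ if, for all real $s$,
$$\sum_jw(j)p_t(x_j,s)\ge\tfrac12\qquad\text{and}\qquad\sum_jw(j)p_{2t}(x_j,s)\le2.$$
By (1), a regular $w$ satisfies
$$\tfrac12\le A_w'(s)\le3,\qquad|A_w''(s+iy)|\le C/\sigma\quad\text{for }|y|\le\sigma.\tag{2}$$

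**Lemma A.2.** *Let $X$ be a continuous martingale in $\mathbb R^k$ with $X(0)=0$ and covariation $\Gamma_\theta\,d\theta$, where $\Gamma_\theta\preceq2I$ has unit diagonal. Let $w$ be a fixed probability vector with entries at most $m$. If $C_0$ is large enough, then for each $t\in[\sigma_0^2,1]$,*
$$\mathbb P\big(w\text{ is not regular at }(t,X(1-t))\big)\le m^{20}.$$

*Proof.* By Lévy's theorem, each $X_j$ is a Brownian motion in the filtration of $X$. Write $x=X(1-t)$. For smooth, positive, periodic functions $a_j$, we claim that
$$\mathbb E\prod_ja_j(x_j)\le\prod_j\big(\mathbb E\,a_j(x_j)^2\big)^{1/2}.\tag{3}$$
This is an inequality of Brascamp–Lieb type; compare Lehec (2014) and Chen et al. (2015).

To prove it, let $M_j$ be the martingale with terminal value $a_j(x_j)^2$. It is a smooth function of time and $X_j$, so $dM_j=M_j\alpha_j\,dX_j$ with $\alpha_j$ bounded. By Itô's formula, the bounded process $\prod_jM_j^{1/2}$ has relative drift
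$$\tfrac18\alpha^\top\Gamma_\theta\alpha-\tfrac14|\alpha|^2\le0.$$
It is therefore a supermartingale, which gives (3).

Fix $t'\in\{t,2t\}$ and $s$, and let $S=\sum_jw(j)p_{t'}(x_j,s)$. The summands lie in $[0,Cm/\sigma]$, and $\mathbb ES=p_{t'+1-t}(0,s)\in[0.98,1.02]$. By (3) and the bound $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{\lambda(S-\mathbb ES)}\le e^{C\lambda^2m/\sigma}\qquad\text{for }|\lambda|\le c\sigma/m.$$
Thus $\mathbb P(|S-\mathbb ES|>1/4)\le2e^{-c\sigma/m}$.

By (1), $S$ is $C\sigma^{-2}$-Lipschitz in $s$. A union bound over a grid of $C\sigma^{-2}$ points in $[0,1]$ bounds the probability of irregularity by $Cm^{-2}e^{-cC_0L}$. ∎

### A.2 The smoothed PIT

Consider one of the pairs, omitting the index $r$. With $\xi$ independent of $(F,Y)$, the PIT of the noisy position of the outcome is
$$\widetilde Z=A_f\big(\rho(x_Y+\sigma\xi)\big).$$
For smooth $\psi$ on $[0,1]$, we have $\mathbb E_{\mathbb Q}\psi(\widetilde Z)=\mathbb E_{\mathbb Q}\varphi_\psi$, where
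$$\varphi_\psi(t,x)=\int_0^1\psi(A_f(s))\,p_t(x_Y,s)\,ds.$$
At $x=0$, we have $A_f'=p_t(x_Y,\cdot)$, so $\varphi_\psi(t,0)=\int_0^1\psi$.

Put $b_j(s)=f(j)q_t(x_j,s)$, so that $\partial_{x_j}A_f=-b_j$. Integration by parts gives
$$\partial_{x_j}\varphi_\psi=\int_0^1\psi'(A_f)\,h_j\,ds,\qquad h_j(s)=q_t(x_j,s)\big[\mathbf 1(Y=j)A_f'(s)-f(j)p_t(x_Y,s)\big].\tag{4}$$
For a symmetric $\Gamma$ with unit diagonal, let $\mathcal L=-\partial_t+\frac12\sum_{i,j}\Gamma_{ij}\partial_{x_i}\partial_{x_j}$. By the heat equation, $\mathcal L$ annihilates both $A_f(s)$ and $p_t(x_Y,s)$. The chain and product rules therefore give
$$\mathcal L\varphi_\psi=\frac12\int_0^1\psi''(A_f)\,b^\top\Gamma b\;p_t(x_Y,s)\,ds+\int_0^1\psi'(A_f)\,(\Gamma b)_Y\,\partial_sq_t(x_Y,s)\,ds.\tag{5}$$

Let $E=E(t,x)$ be the event in the prediction space that $f$ and $\bar g$ are regular at $(t,x)$. For a strongly $m$-diffuse pair, require also that $g$ is regular. This event is determined by $F$.

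**Lemma A.3.** *There is a Borel function $\Gamma(t,x)$ on $[\sigma_0^2,1]\times\mathbb R^k$, satisfying Lemma A.1 (a), such that for each of the $R$ pairs and every smooth $\psi$,*
$$\big|\Gamma^{1/2}\,\mathbb E_{\mathbb Q}[\mathbf 1_E\nabla\varphi_\psi]\big|^2\le\frac{CRm^2}{t}\,\|\psi'\|_1^2,\tag{6}$$
$$\big|\mathbb E_{\mathbb Q}[\mathbf 1_E\mathcal L\varphi_\psi]\big|\le\frac{Cm\sqrt{RL}}{t}\,\|\psi'\|_\infty.\tag{7}$$
*For each strongly $m$-diffuse pair, also*
$$\big|\mathbb E_{\mathbb Q}[\mathbf 1_E\mathcal L\varphi_\psi]\big|\le\frac{Cm}{t}\,\|\psi'\|_1.\tag{8}$$

*Proof.* **Step 1: the gradient has few relevant frequencies.** By (4),
$$\mathbb E_{\mathbb Q}[\mathbf 1_E\partial_{x_j}\varphi_\psi]=\int_0^1\psi'v_j\,du,\qquad v_j(u)=\mathbb E_{\mathbb Q}\big[\mathbf 1_E\,(h_j/A_f')(A_f^{-1}(u))\big].$$
The functions $A_f$ and $h_j$ are odd. Hence, for $n\ge1$,
$$\hat v_j(n):=\int_0^1v_j(u)\sin(\pi nu)\,du=\frac1{2i}\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_E\int_{-1}^1e^{i\pi nA_f(s)}h_j(s)\,ds\Big].$$
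The inner integrand is entire, and it is $2$-periodic because $A_f(s+2)=A_f(s)+2$. We may therefore shift the path of integration to imaginary part $y_0=c\sigma$.

For small $c$, (2) gives $\operatorname{Re}A_f'(s+iy)\ge1/4$ on $E$ for $0\le y\le y_0$. Thus $\operatorname{Im}A_f(s+iy_0)\ge y_0/4$. With (1), we obtain a universal $\kappa>0$ such that
$$|\hat v_j(n)|\le C\beta_je^{-2\kappa n\sigma},\tag{9}$$
where
$$\beta_j=\mathbb E_{\mathbb Q}\Big[\mathbf 1_E\int_0^1p_t(x_j,s)\big(\mathbf 1(Y=j)+f(j)p_t(x_Y,s)\big)ds\Big].$$
If $E$ is nonempty, then $\bar g$ is regular and $\mathbb E_{\mathbb Q}\,p_t(x_Y,s)\le3$. Hence $\beta_j\le4m$. Regularity of $f$ on $E$ gives $\sum_j\beta_j\le4$, and so $\sum_j\beta_j^2\le16m$.

**Step 2: choice of $\Gamma$.** Restoring the index $r$, define $z_j\in\ell^2(\{1,\dots,R\}\times\mathbb N)$ by
$$z_j(r,n)=\frac{c_1}{m}\sqrt{\frac\sigma R}\;e^{\kappa n\sigma}\,\hat v^r_j(n).$$
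By (9) and $\sum_{n\ge1}e^{-2\kappa n\sigma}\le C/\sigma$, we have $|z_j|^2\le1/2$ for a small universal $c_1$. Let $\Gamma=D^{-1}-P$ be given by Lemma A.1. It is Borel in $(t,x)$, because the Gram matrix is.

Let $\Pi$ project onto the coordinates with $n\le N=\lceil L/(2\kappa\sigma)\rceil$. Then
$$\sum_j|z_j-\Pi z_j|^2\le Cm^{-1}e^{-2\kappa N\sigma}\le C,$$
and therefore
$$\operatorname{tr}P\le CRL/\sigma.\tag{10}$$

For fixed $r$ and $u$, the series $v^r_j(u)=2\sum_n\hat v^r_j(n)\sin(\pi nu)$ has the form $\langle z_j,\zeta\rangle$, where $\zeta$ does not depend on $j$ and $|\zeta|^2\le CRm^2/\sigma^2$. Lemma A.1 (b) gives $|\Gamma^{1/2}v^r(u)|^2\le CRm^2/t$. Integrating against $\psi'$ proves (6).

**Step 3: the first term of (5).** On $E$, the bound $f(j)\le m$, regularity and (1) give
$$|b|^2\le Cm/\sigma,\qquad|\partial_sb|^2\le Cm/\sigma^3.\tag{11}$$
So $B=b^\top\Gamma b$ satisfies $B\le Cm/\sigma$, $|B'|\le Cm/\sigma^2$ and $B(0)=B(1)=0$. After integration by parts, the first term of (5) equals
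$$-\frac12\int_0^1\psi'(A_f)\,\partial_s\Big(\frac{B\,p_t(x_Y,s)}{A_f'}\Big)ds.$$
By (1) and (2), its absolute value is at most
$$\frac{Cm}{t}\int_0^1|\psi'(A_f(s))|\,p_{2t}(x_Y,s)\,ds.\tag{12}$$
This is at most $Cm\|\psi'\|_\infty/t$.

**Step 4: the second term of (5).** The Cauchy–Schwarz inequality for $P$ gives, on $E$,
$$|(\Gamma b)_Y|\le2|b_Y|+\sqrt{P_{YY}}\sqrt{b^\top Pb}\le\frac{Cm}\sigma+C\sqrt{\frac{mP_{YY}}\sigma}.$$
Since $\bar g\le m$, (10) yields $\mathbb E_{\mathbb Q}P_{YY}\le CmRL/\sigma$. Also $\int_0^1|\partial_sq_t|\,ds\le C/\sigma$. The second term thus contributes at most $Cm\sqrt{RL}\,\|\psi'\|_\infty/t$. Together with Step 3, this proves (7).

**Step 5: strongly diffuse pairs.** We first average over $Y$ given $F$. In (12), the factor $p_{2t}(x_Y,s)$ averages to at most $2$, because $g$ is regular on $E$. For the second term of (5), the estimates (11) apply to $g$ as well as $f$, and give
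$$\Big|\sum_jg(j)(\Gamma b)_j\,\partial_sq_t(x_j,s)\Big|\le2|b|\Big(\sum_jg(j)^2\big(\partial_sq_t(x_j,s)\big)^2\Big)^{1/2}\le\frac{Cm}t.$$
Finally, $\int_0^1|\psi'(A_f)|\,ds\le2\|\psi'\|_1$ by (2). This proves (8). ∎

### A.3 Construction of the ordering

A stochastic differential equation with a bounded, Borel, uniformly positive definite diffusion matrix has a weak solution (Krylov, 1980, Theorem 2.6.1). Let $X$ be such a solution of
$$dX(\theta)=\Gamma(1-\theta,X(\theta))^{1/2}\,dW(\theta),\qquad X(0)=0,\qquad0\le\theta\le1-\sigma_0^2.$$
For each pair, let $\delta(t)$ be the $\mathbb Q$-probability of the complement of $E(t,X(1-t))$. Lemma A.2 and Fubini's theorem give
$$\mathbb E\,\delta(t)\le3m^{20}.\tag{13}$$

**The smoothed PIT stays nearly uniform.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $\psi_i(z)=\chi(i-z/m)$ for $i=-1,\dots,\lfloor1/m\rfloor+2$. Then
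$$\|\psi_i'\|_1\le1,\qquad\sum_i|\psi_i'|\le C/m,\qquad|\psi_i''|\le C/m^2.$$
From now on, $\widetilde Z$ refers to the terminal state $t=\sigma_0^2$, $x=X(1-\sigma_0^2)$. Itô's formula, applied to $\mathbb E_{\mathbb Q}\varphi_{\psi_i}(1-\theta,X(\theta))$, gives
$$\eta_i:=\mathbb E_{\mathbb Q}\psi_i(\widetilde Z)-\int_0^1\psi_i=\int\mathbb E_{\mathbb Q}[\mathbf 1_E\nabla\varphi_{\psi_i}]\cdot dX+\int\mathbb E_{\mathbb Q}[\mathbf 1_E\mathcal L\varphi_{\psi_i}]\,d\theta+\omega_i.$$
Here $\omega_i$ collects the same two integrals with the complement of $E$ in place of $E$. We bound the three terms, using $\int_{\sigma_0^2}^1dt/t\le2L$.

By (6), the first term is a martingale with quadratic variation at most $CRm^2L$. By the exponential martingale inequality, its absolute value is at most $Cm\sqrt R\,L$, except with probability $m^5$.

Call the second term $d_i$. Apply (7) to $\psi=m\sum_i\pm\psi_i$, which has $\|\psi'\|_\infty\le C$ for every choice of signs. This gives
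$$m\sum_i|d_i|\le Cm\sqrt R\,L^{3/2}.$$
For a strongly $m$-diffuse pair, (8) gives $|d_i|\le CmL$ for all $i$.

Without any regularity, (1), (4), (5) and $\sigma\ge m$ give $|\nabla\varphi_{\psi_i}|+|\mathcal L\varphi_{\psi_i}|\le Cm^{-4}$. By (13) and Itô's isometry, $\mathbb E|\omega_i|\le Cm^6$. Hence $|\omega_i|\le m$, except with probability $Cm^5$.

There are at most $Cm^{-2}$ index pairs $(r,i)$. We can therefore fix a realization in which all these bounds hold and $\delta(\sigma_0^2)\le m$ for every pair.

Put $\tilde e(u)=\mathbb Q(\widetilde Z\le u)-u$. For $im\le u<(i+1)m$, we have $\psi_{i-1}\le\mathbf 1_{[0,u]}\le\psi_{i+2}$ on $[0,1]$, and so
$$|\tilde e(u)|\le|\eta_{i-1}|+|\eta_{i+2}|+3m.$$
Thus $\tilde e$ satisfies the bounds (a) and (b) of the theorem.

**Removing the noise.** Let $\pi$ order the classes by $\rho(x_j)$, breaking ties arbitrarily. Take $s\in[0,1]$ and a set $J$ with
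$$\{j:\rho(x_j)<s\}\subseteq J\subseteq\{j:\rho(x_j)\le s\}.$$
The map $\rho$ is $1$-Lipschitz, and $p_t(x_j,s)\ge\gamma_t(s-\rho(x_j))$. Hence every regular $w$ satisfies
$$|w(J)-A_w(s)|\le\sum_j2w(j)\,e^{-(\rho(x_j)-s)^2/2t}\le C\sigma_0A_w'(s)\le C\sigma_0.\tag{14}$$
Put $Z^*=A_f(\rho(x_Y))$. On $E$, (14) gives $|Z_\pi-Z^*|\le C\sigma_0$, and (2) gives $|\widetilde Z-Z^*|\le3\sigma_0|\xi|$. Therefore
$$\|e_\pi-\tilde e\|_1\le\mathbb E_{\mathbb Q}|Z_\pi-\widetilde Z|\le C\sigma_0+m,$$
which proves (a).

For a strongly $m$-diffuse pair, condition on $F$ within $E$. The conditional cdf of $\widetilde Z$ is $A_g\circ A_f^{-1}$, which is $6$-Lipschitz. By (14) with $w=g$, the conditional cdf of $Z^*$ is uniformly within $C\sigma_0$ of it. Since $|Z_\pi-Z^*|\le C\sigma_0$, the same holds for $Z_\pi$, with a larger constant. Thus $\|e_\pi-\tilde e\|_\infty\le C\sigma_0+m$, which proves (b). ∎

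## Appendix B: Proofs of the remaining claims in Table 1

We generate a uniformly random ordering by sorting independent standard uniform scores $V_1,\dots,V_k$.

*Proof of Proposition 2.2.* The first bound is an elementary renewal estimate for sampling without replacement; see Neyman (1982) for deeper results of this kind. Fix $f$ and $Y=y$, and put
$$w=1-f(y),\qquad B(s)=\sum_{j\ne y}f(j)\mathbf 1(V_j\le s).$$
Then $Z_\pi=B(V_y)+Uf(y)$.

For $0\le v<w-m$, let $\tau=\inf\{s:B(s)>v\}$, so that $B(\tau)\le v+m$. The process $(w-B(s))/(1-s)$ is a nonnegative martingale. Jensen's inequality and optional stopping give
$$\frac1{1-\mathbb E\tau}\le\mathbb E\frac1{1-\tau}\le\frac w{w-v-m}.$$
Hence $\mathbb P(B(V_y)\le v)=\mathbb E\tau\le(v+m)/w$. The resulting bound on the probability is trivial for all other $v\ge-m$.

Take $v=u-Uf(y)$ and average over $U$. This gives $w\,\mathbb P(Z_\pi\le u)\le u+m-f(y)/2$, and so $\mathbb P(Z_\pi\le u)\le u+3m/2$. Reversing the ordering shows that $Z_\pi$ and $1-Z_\pi$ have the same law, which yields the matching lower bound. Averaging over $(F,Y)$ proves the first claim.

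Given $V_y=s$, the variable $B(s)$ has mean $ws$ and variance at most $m/4$. Thus $\mathbb E|Z_\pi-V_y|\le\sqrt m/2+m$. For fixed scores, the $\mathbb Q$-cdf of $V_Y$ at $u$ is $\sum_j\bar g(j)\mathbf 1(V_j\le u)$. As a function of the scores, this has mean $u$ and variance at most $m/4$. The triangle inequality gives $\mathbb E\|e_\pi\|_1\le\sqrt m+m$. ∎

*Proof of Proposition 3.2.* For $R$ below a universal constant, use copies of Example 2.3 with $n=\lceil1/m\rceil$.

For larger $R$, we use the embedding of Euclidean space into $\ell_1$ by a sign matrix (Schechtman, 1981). There are an integer $T\ge2$ with $cR\le T\le R$ and vectors $\varepsilon_1,\dots,\varepsilon_R\in\{-1,1\}^T$ such that
$$\frac1R\sum_r|\langle\varepsilon_r,z\rangle|\ge c|z|\qquad\text{for all }z\in\mathbb R^T.$$
Choose a multiple $k$ of $T$ in $[2/m,3/m]$, and divide the classes equally among $T$ types. Let every $F_r$ be uniform. For a class $y$ of type $a$, put
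$$\mathbb Q(Y_r=y)=\frac1k\Big(1+\frac{\varepsilon_r(a)-\bar\varepsilon_r}2\Big)\in[0,m],$$
where $\bar\varepsilon_r$ is the mean entry of $\varepsilon_r$.

Fix an ordering. Let $n_a(u)$ count the classes of type $a$ among the first $ku$ classes, with the last class counted fractionally. Put $z_a(u)=n_a(u)-ku/T$. Then
$$e^r_\pi(u)=\frac{\langle\varepsilon_r,z(u)\rangle}{2k}.$$
All but one of the $n_a(u)$ are integers, so $|z(u)|\ge\sqrt{T-1}\,\operatorname{dist}(ku/T,\mathbb Z)$. Integrating over $u$ gives
$$\frac1R\sum_r\|e^r_\pi\|_1\ge\frac{c\sqrt{T-1}}{8k}\ge c\,m\sqrt R.$$
∎

*Proof of Proposition 3.3.* Let $G_\pi$ be the conditional cdf of $\pi(Y)$ given $F$. The difference $\mathbb Q(Z_\pi\le\alpha\mid F)-\alpha$ is a convex combination of two consecutive values of $G_\pi-F_\pi$. By Jensen's inequality, both errors are therefore at most $\mathbb E_{\mathbb Q}\max_i|G_\pi(i)-F_\pi(i)|$.

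For fixed $F$, this maximum equals
$$\sup_s\Big|\sum_j\big(g(j)-f(j)\big)\big(\mathbf 1(V_j\le s)-s\big)\Big|.$$
By symmetrization and Doob's inequality, its expectation over the scores is at most $4|g-f|\le4\sqrt{2m}\le6\sqrt m$.

In Example 2.4, fix $\pi$, and let $J$ count the elements of $S$ among the first $n$ classes. This hypergeometric variable is asymptotically normal with mean $n/2$ and variance $n^2/(8n-4)$. Hence $\mathbb E_{\mathbb Q}|J-n/2|\ge c\sqrt n$. Since $F_\pi(n)=J/n$ and $G_\pi(n)=1-J/n$, we obtain $\Delta^{\rm TC}_\pi\ge c\sqrt m$.

Finally, $M=F_\pi^{-1}(1/2)$ is the position of the $(n/2)$-th element of $S$, so $|M-n|\ge|J-n/2|$. We have
$$\mathbb Q(Z_\pi<1/2\mid M)=\frac Mn-\frac12,\qquad\mathbb Q(Z_\pi=1/2)=\frac1{n+1}.$$
Hence, for large even $n$,
$$\Delta^{\rm CC}_\pi\ge\frac{\mathbb E_{\mathbb Q}|M-n|}n-\frac1{n+1}\ge c\sqrt m.$$
∎
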